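\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\inst}{\mathcal{I}}
\newcommand{\grid}{\mathcal{T}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\hatd}{\tilde{\mathbf{d}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fr}{\mathrm{frac}}
\newcommand{\obl}{\mathrm{obl}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\wst}{\mathrm{max}}
\DeclareMathOperator{\res}{res}
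\DeclareMathOperator{\pay}{pay}
\DeclareMathOperator{\supp}{supp}

\title{Dropout-Robust Sortition Beyond the Fractional Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Members of a citizens' assembly may withdraw after being selected, leaving the panel too small or unrepresentative. Gambhir, Flanigan and Roth describe this as a game against an adversary who can correlate dropouts and perturb their probabilities. They approximately solve a fractional relaxation of the game, and leave open the game over actual panels. We solve the latter up to a small widening of the quotas. With $m$ features, our algorithm samples in expected polynomial time from a lottery that respects prescribed bounds on selection probabilities. Once every quota is widened by $O(\sqrt m)$ seats, its worst-case loss is at most that of the best such lottery for the original quotas. The widening does not depend on the pool size, the panel size $k$, or the adversary's strength, and the result holds whether or not the adversary sees the selected panel. The order $\sqrt m$ is best possible unless $\mathrm{NP}=\mathrm{RP}$. Already for $m=1$, the earlier algorithm can require $\Omega(\sqrt k)$ seats against an adversary who does not see the panel, and $\Omega(k)$ seats against one who does.
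\end{abstract}

\section{Introduction}\label{sec:intro}

A \textit{citizens' assembly} entrusts a policy question to a group of people chosen by lot. The lottery, called \textit{sortition}, draws a \textbf{\textit{panel}} from a \textbf{\textit{pool}} of $n$ volunteers. Following \citet{gfr}, we judge it by three ideals.

\textsc{I) Panel size.} The assembly should have $k$ members.

\textsc{II) Representation.} For each value of each of $m$ features, such as age or region, the number of members with that value should lie between a lower and an upper \textit{quota}.

\textsc{III) Equality.} Each volunteer's chance of selection should lie in a given interval $[\alpha,\beta]$. A lottery with this property is \textit{$(\alpha,\beta)$-equal}.

\textbf{The dropouts problem.} Ideals I and II concern the people who actually attend. \citet{assos} studied how to protect these ideals when panelists drop out independently. \citet{gfr} strengthened the model by letting an adversary pick any distribution $\delta$ over dropout sets $D$ whose marginals are within $\gamma$ of an estimate $\hatd$ and have the same sum. Their target is
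\begin{equation}\label{eq:direct}
\min_{K}\ \max_{\delta}\ \E_{D\sim\delta}\big[\textit{Loss}(K\setminus D)\big],
\end{equation}
where $K$ ranges over panels and \textit{Loss} is the largest relative violation of a quota. Their main theorem (Theorem 3.1) concerns the relaxation in which $K$ is replaced by a fractional panel $\pv\in[\alpha,\beta]^n$. It states that $T$ rounds of gradient descent against an ellipsoid-based best response come within $O(\sqrt{n/T})$ of the fractional optimum. Their algorithm \textsc{MinMax-Pipage} then applies Pipage rounding \citep{gandhi}. They name solving (\ref{eq:direct}) without the relaxation as their foremost open problem.

\textbf{Our goal.} We want an optimality theorem for the panel that is actually selected. Two gaps separate such a theorem from the fractional one.

\textbf{Gap 1.} \textit{Rounding error.} The rounding guarantee of \citet[Theorem 4.1]{gfr} is a tail bound for the expected \textit{signed} deviation from one quota under one fixed $\delta$. Surpluses and shortfalls cancel in this expectation, so it does not bound the loss. Its error also grows like the square root of the size of the group.

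\textbf{Gap 2.} \textit{An adversary who sees the panel.} In (\ref{eq:direct}), the adversary can raise the dropout probabilities of the selected agents and compensate on the others. A fractional panel evades this by spreading itself over the pool. As a result, the fractional optimum can be the wrong point to round (Proposition~\ref{prop:gap}).

\subsection{Approach and Contributions}

An \textit{oblivious} adversary knows the lottery but not its outcome. An \textit{adaptive} adversary sees the panel, and we then evaluate the lottery either on average or by its worst draw. This gives three objectives. For $[\alpha,\beta]=[0,1]$, both adaptive objectives have optimal value (\ref{eq:direct}).

\textbf{Contribution I: Optimal loss with $O(\sqrt m)$ seats of slack.} For each objective, we give an efficient $(\alpha,\beta)$-equal lottery whose loss, measured against quotas widened by $s=O(\sqrt m)$ seats, is at most the loss of the best $(\alpha,\beta)$-equal lottery against the original quotas (Theorem~\ref{thm:main}). Without any widening, its loss therefore exceeds the optimum by $O(\sqrt m/u_{\min})$, where $u_{\min}$ is the smallest upper quota. For small $m$ we have the explicit bounds $s\le m$ (oblivious) and $s\le 2m+3$ (adaptive). Along the way we solve the fractional problem exactly, by one linear program with $O(nm)$ variables (Theorem~\ref{thm:frac}).

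\textit{Key challenge 1.} A panel cannot in general imitate a fractional panel on all dropout sets, since one of those sets is the panel itself. We instead preserve a dual certificate of low loss. The certificate assigns a price to each agent. Once a term common to all quotas is removed, it consists of linear inequalities of which each agent enters at most $2m$. Discrepancy theory lets us round while nearly preserving all of them.

\textit{Key challenge 2.} Against the adaptive adversary we need a different relaxation. We fix the Lagrange multiplier of the constraint on the expected number of dropouts, relax separately for each value of it, and optimize over mixtures of these relaxations. Rounding then also perturbs the common term, which a small quota could make large. We widen the quotas once \textit{before} computing the prices, and show that the resulting decrease in loss always pays for this perturbation (Lemma~\ref{lem:every}).

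\textbf{Contribution II: A matching lower bound and two separations.} Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm improves the order of the slack or of the additive error, for any of the three objectives (Theorem~\ref{thm:hard}). The hard instances have no dropouts at all, so adversarial dropouts do not increase the order of the slack that sortition requires. We also show that our gains cannot come from a better analysis of \textsc{MinMax-Pipage}. With only a size quota, its excess loss can be $\Omega(1/\sqrt k)$ against the oblivious adversary and $\Omega(1)$ against the adaptive one, while ours is $O(1/k)$ (Section~\ref{sec:compare}).

\subsection{Additional Related Work}

Without dropouts, \citet{flanigan20} used the method of \citet{beckfiala} to round selection probabilities with a quota error linear in the number of features. Other algorithms meet the quotas exactly, and optimize equality \citep{flanigan21} or entropy \citep{azevedo}.

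The duality behind our prices is classical in optimization with given marginals \citep{meilijson,bnt}, and Lemma~\ref{lem:prices} adapts it to the present game. Enumerating the multiplier of a budget constraint is an idea of \citet{bertsimassim}, and our linear program for mixtures uses the construction of \citet{balas}. Approximation algorithms for other distributionally robust problems appear in \citet{agrawal} and \citet{linhares}.

Our basic rounding tool, Lemma~\ref{lem:round}, is assembled from known parts. Its linear bound is an unbiased form of the rounding theorem of \citet{karp}. Its square-root bound combines bit-by-bit rounding \citep{lsv,doerr} with the recent resolution of the Koml\'os conjecture by \citet{gfla,gflb}, in the algorithmic form given by \citet{anandchen}. Our hardness proof applies the Hadamard construction of \citet{cnn} in blocks. The new steps are the reduction of the dropout game to sparse rounding, the relaxation for the adaptive adversary, and the guarantee for every draw.

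\section{Model}\label{sec:model}

\textbf{Instance.} We use the model of \citet{gfr}. An instance $\inst$ has a pool $N=[n]$ and a set $F$ of features. Each $f\in F$ partitions $N$ into groups $N_{f,v}$, one for each value $v$, and $FV$ is the set of feature-value pairs. Each group has integer quotas $1\le\ell_{f,v}\le u_{f,v}$, and we assume that no lower quota exceeds $n$. One feature encodes the panel size: its only group is $N$, with both quotas equal to $k$. We write $m=|F|$, counting this feature, and $u_{\min}=\min u_{f,v}$. All inputs are rational. For $y\in\R$, let $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. Absolute values, inequalities and the product $\circ$ of vectors are coordinatewise.

\textbf{Selection probabilities.} We identify a panel $K\subseteq N$ with its indicator vector $\xv\in\{0,1\}^n$. A \textit{lottery} is a distribution $\mu$ over panels. It is $(\alpha,\beta)$-equal if $\E_{\mu}[\xv]\in[\alpha,\beta]^n$, where $0\le\alpha\le\beta\le1$.

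\subsection{The Dropout Adversary}

Given $\hatd\in[0,1]^n$ and $\gamma\in[0,1]$, let $I_i=[\tilde d_i-\gamma,\tilde d_i+\gamma]\cap[0,1]$ and
\[
\mathfrak D=\Big\{\dv\in\textstyle\prod_i I_i:\ \sum_i d_i=\sum_i\tilde d_i\Big\}.
\]
The adversary chooses from the set $\Delta$ of all distributions over subsets $D\subseteq N$ whose vector of marginals $(\Pr[i\in D])_{i\in N}$ lies in $\mathfrak D$.

\subsection{Loss of a Panel and of a Lottery}

Index the quotas by $j=(f,v,\pm)$ and put $u_j=u_{f,v}$. Define
\[
(a_{ij},\,b_j)=
\begin{cases}
\big(\I(i\in N_{f,v})/u_j,\ -1\big) & \text{if } j=(f,v,+),\\
\big(-\I(i\in N_{f,v})/u_j,\ \ell_{f,v}/u_j\big) & \text{if } j=(f,v,-).
\end{cases}
\]
For a \textit{slack} $s\ge0$, let $b_j^s=b_j-s/u_j$. We add one more index $j=0$, with $a_{i0}=b_0=b_0^s=0$, and call the full index set $J$. For $\pv\in[0,1]^n$, set
\[
h^s(\pv;D)=\max_{j\in J}\Big[b_j^s+\sum_{i\notin D}a_{ij}p_i\Big],\qquad
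\loss^s(\pv,\delta)=\E_{D\sim\delta}\,h^s(\pv;D),\qquad
R^s(\pv)=\max_{\delta\in\Delta}\loss^s(\pv,\delta).
\]
Thus $h^s$ is the largest violation of a widened quota $[\ell_{f,v}-s,\,u_{f,v}+s]$, relative to $u_{f,v}$, and is zero if there is none. We omit the superscript when $s=0$. In that case the index $0$ is redundant, because one of the two size terms is nonnegative, so $\loss$ is exactly the loss of \citet{gfr}. We will use
\begin{equation}\label{eq:slack}
h\le h^s+s/u_{\min}\qquad\text{and}\qquad h^{s+1}\le(1-1/n)\,h^s .
\end{equation}
The first inequality is immediate. For the second, each term $j\ne0$ of $h^s$ has the form $W/u_j$ with $W\le n$, and then $W-1\le(1-1/n)W$.

\textbf{Objectives.} The three objectives for a lottery $\mu$ are
\[
V^s_{\obl}(\mu)=\max_{\delta\in\Delta}\E_{\xv\sim\mu}\loss^s(\xv,\delta),\qquad
V^s_{\avg}(\mu)=\E_{\xv\sim\mu}R^s(\xv),\qquad
V^s_{\wst}(\mu)=\max_{\xv\in\supp\mu}R^s(\xv).
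\]
For $\star\in\{\obl,\avg,\wst\}$, let $\OPT_\star$ be the minimum of $V_\star$, with no slack, over all $(\alpha,\beta)$-equal lotteries. The fractional optimum is $\OPT_{\fr}=\min_{\pv\in[\alpha,\beta]^n}R(\pv)$. Since $\loss(\cdot,\delta)$ is convex,
\[
\OPT_{\fr}\le\OPT_{\obl}\le\OPT_{\avg}\le\OPT_{\wst}.
\]

\section{Our Optimization Algorithm}\label{sec:opt}

\subsection{Prices and the Fractional Problem}

An agent with price $y>0$ pays $y$ if she attends, and an agent with price $y<0$ pays $|y|$ if she drops out. Her expected payment at dropout probability $d\in[0,1]$, and the \textit{residual} of a contribution $a$ after this payment, are
\[
\pay(y,d)=y^-+y(1-d)\ \ge 0,\qquad \res(a,y)=(a-y)^+-y^-.
\]
For $c\ge0$ we have $\pay(cy,d)=c\pay(y,d)$ and $\res(ca,cy)=c\res(a,y)$. The function $\res(\cdot,y)$ is nondecreasing, is $1$-Lipschitz, and vanishes at $0$. Hence
\begin{equation}\label{eq:between}
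\res(a,y)\text{ lies between $0$ and $a$.}
\end{equation}
For prices $\yv\in\R^n$ and a multiplier $\tau\in\R$, define
\[
\Theta^s(\pv,\yv)=\max_{j\in J}\Big[b^s_j+\sum_i\res(a_{ij}p_i,y_i)\Big],\qquad
e_i^\tau(y)=\max_{d\in I_i}\big[\pay(y,d)+\tau(d-\tilde d_i)\big].
\]
The index $j=0$ gives $\Theta^s\ge0$. Since payments are nonnegative and $\tilde d_i\in I_i$,
\begin{equation}\label{eq:epos}
e_i^\tau(y)\ge e_i^\tau(0)\ge0 .
\end{equation}

\begin{lemma}[Prices; proof in Appendix~\ref{app:prices}]\label{lem:prices}
Let $\pv\in[0,1]^n$.
\begin{enumerate}
\item[(a)] For all $s,\yv,\tau$, and every $\delta\in\Delta$ with marginals $\dv$,
\[
\loss^s(\pv,\delta)\le\Theta^s(\pv,\yv)+\sum_i\pay(y_i,d_i)\le\Theta^s(\pv,\yv)+\sum_ie_i^\tau(y_i).
\]
\item[(b)] $R(\pv)=\min\big\{\Theta(\pv,\yv)+\sum_ie_i^\tau(y_i):\ |\yv|\le\pv,\ \tau\in\R\big\}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Exact Fractional Optimality]\label{thm:frac}
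An optimal fractional panel can be computed by a linear program with $O(nm)$ variables and $O(nm+|FV|)$ constraints.
\end{theorem}
\begin{proof}
The terms $y_i^-$ cancel in Lemma~\ref{lem:prices}(b). Thus $\OPT_{\fr}$ is the minimum of
\begin{equation}\label{eq:lp}
\max_{j\in J}\Big[b_j+\sum_i(a_{ij}p_i-y_i)^+\Big]+\sum_i\max_{d\in I_i}\big[y_i(1-d)+\tau(d-\tilde d_i)\big]
\end{equation}
over $\pv\in[\alpha,\beta]^n$, $|\yv|\le\pv$ and $\tau\in\R$. Each maximum over $I_i$ is attained at one of its two endpoints. For each $i$, the coefficients $a_{ij}$ take at most $2m+1$ values. Introducing one variable for each maximum and each distinct positive part gives the program.
\end{proof}

Taking $\pv\in\{0,1\}^n$ in this program also gives an exact mixed-integer formulation of (\ref{eq:direct}) of the same size.

\subsection{A Relaxation for the Adaptive Adversary}

We now treat $p_i$ as the probability of selecting agent $i$ in full. She receives price $t_i$ if selected and price $0$ otherwise. For a fixed multiplier $\tau$, this leads to
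\[
\Phi^s_\tau(\pv,\tv)=\Theta^s(\pv,\pv\circ\tv)+\sum_i\big[p_i\,e_i^\tau(t_i)+(1-p_i)\,e_i^\tau(0)\big],\qquad
\phi_\tau(\pv)=\min_{\tv\in[-1,1]^n}\Phi^0_\tau(\pv,\tv).
\]
To optimize these functions, define on the cone $\{(w,\pv,\yv):|y_i|\le p_i\le w\text{ for all }i\}$
\[
\Psi^s_\tau(w,\pv,\yv)=\max_{j\in J}\Big[wb^s_j+\sum_i(a_{ij}p_i-y_i)^+\Big]
+\sum_i\max_{d\in I_i}\big[y_i(1-d)+\tau p_i(d-\tilde d_i)\big]+\sum_i(w-p_i)\,e_i^\tau(0).
\]
For fixed $\tau$, this function is convex and positively homogeneous, and it has a polynomial-size linear description just as (\ref{eq:lp}) does. Cancelling the terms $p_it_i^-$ shows that $\Phi^s_\tau(\pv,\tv)=\Psi^s_\tau(1,\pv,\pv\circ\tv)$. It follows that $\Phi^s_\tau(\pv,\cdot)$ can be minimized by linear programming, that $\phi_\tau$ is convex, and that
\begin{equation}\label{eq:persp}
\min_{|\yv|\le\pv}\Psi_\tau(w,\pv,\yv)=w\,\phi_\tau(\pv/w)\qquad(w>0).
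\end{equation}
At $w=0$ the cone contains only the origin, where $\Psi_\tau=0$.

\begin{lemma}[Multipliers; proof in Appendix~\ref{app:grid}]\label{lem:grid}
Let $\epsilon=1/(2n)$. One can compute in polynomial time a set $\grid\subset\mathbb Q$ such that every panel $\xv\in\{0,1\}^n$ satisfies the following.
\begin{enumerate}
\item[(a)] $R^s(\xv)\le\Phi^s_\tau(\xv,\tv)$ for all $s\ge0$, $\tau\in\R$ and $\tv\in\R^n$.
\item[(b)] Some $\tau\in\grid$ has $\phi_\tau(\xv)\le(1+\epsilon)R(\xv)$.
\item[(c)] Some $\theta\in\grid$ has $R(\xv)\le\theta\le(1+\epsilon)R(\xv)$.
\end{enumerate}
\end{lemma}

\subsection{Algorithm, Optimality and Efficiency}

Different panels in an optimal lottery may need different multipliers. Algorithm~\ref{alg:mix} therefore keeps one fractional panel for each multiplier and imposes equality only on their mixture.

\begin{algorithm}[ht]
\caption{\textsc{Mixture-Optimizer}}\label{alg:mix}
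\begin{algorithmic}[1]
\Require $\inst,\hatd,\gamma,\alpha,\beta$, and $\star\in\{\avg,\wst\}$.
\State Introduce variables $(w_\tau,\pv^\tau,\yv^\tau)$ for $\tau\in\grid$, subject to
\[
\textstyle |y_i^\tau|\le p_i^\tau\le w_\tau\ \text{ for all } i,\tau,\qquad \sum_\tau w_\tau=1,\qquad \sum_\tau\pv^\tau\in[\alpha,\beta]^n .
\]
\State If $\star=\avg$, minimize $\sum_\tau\Psi_\tau(w_\tau,\pv^\tau,\yv^\tau)$.
\State If $\star=\wst$, find the least nonnegative $\theta\in\grid$ for which some solution satisfies $\Psi_\tau(w_\tau,\pv^\tau,\yv^\tau)\le(1+\epsilon)\theta w_\tau$ for all $\tau$, and take such a solution.
\State \Return $w_\tau$ and $\bar\pv^\tau=\pv^\tau/w_\tau$, for every $\tau$ with $w_\tau>0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimality and Efficiency of the Mixture]\label{thm:mix}
Algorithm~\ref{alg:mix} runs in polynomial time, and $\sum_\tau w_\tau\bar\pv^\tau\in[\alpha,\beta]^n$. For $\star=\avg$ and $\star=\wst$ respectively, its output satisfies
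\[
\sum_\tau w_\tau\,\phi_\tau(\bar\pv^\tau)\le(1+\epsilon)\OPT_{\avg},\qquad
\max_{\tau:\,w_\tau>0}\phi_\tau(\bar\pv^\tau)\le(1+\epsilon)^2\OPT_{\wst}.
\]
\end{theorem}
\begin{proof}
The algorithm solves polynomially many linear programs of polynomial size, and the condition on the mixture is one of their constraints.

Let $\xv$ be drawn from an optimal lottery for $\star$, and assign to each panel a multiplier $\tau(\xv)$ from Lemma~\ref{lem:grid}(b). Put $w_\tau=\Pr[\tau(\xv)=\tau]$ and $\pv^\tau=\E[\xv\,\I(\tau(\xv)=\tau)]$. By (\ref{eq:persp}) and the convexity of $\phi_\tau$, there are prices $|\yv^\tau|\le\pv^\tau$ with
\[
\Psi_\tau(w_\tau,\pv^\tau,\yv^\tau)\le\E\big[\phi_\tau(\xv)\,\I(\tau(\xv)=\tau)\big]\le(1+\epsilon)\,\E\big[R(\xv)\,\I(\tau(\xv)=\tau)\big].
\]
These values satisfy line 1. For $\star=\avg$, their objective is at most $(1+\epsilon)\OPT_{\avg}$. For $\star=\wst$, they satisfy line 3 for every $\theta\ge\OPT_{\wst}$. Since $\OPT_{\wst}$ is the value of $R$ at some panel, Lemma~\ref{lem:grid}(c) shows that the algorithm picks $\theta\le(1+\epsilon)\OPT_{\wst}$. In both cases, applying (\ref{eq:persp}) to the algorithm's solution gives the claim.
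\end{proof}

\section{Guarantees on Ideals I--III}\label{sec:guarantees}

Let $\sigma(q)=\min\{q,\lceil150\sqrt q\,\rceil\}$. We round with the following tool.

\begin{lemma}[Unbiased Sparse Rounding; proof in Appendix~\ref{app:round}]\label{lem:round}
Let $A$ be a rational matrix with $n$ columns and entries in $[-1,1]$. Suppose each column has at most $q$ positive and at most $q$ negative entries, where $q\ge1$ is an integer. Given a rational $\pv\in[0,1]^n$, one can sample $\xv\in\{0,1\}^n$ in expected polynomial time so that $\E[\xv]=\pv$ and, on every draw, each coordinate of $A(\xv-\pv)$ is at most $\sigma(q)$.
\end{lemma}

For prices $\tv$, let $A(\tv)$ have entry $u_j\res(a_{ij},t_i)$ in row $j\ne0$ and column $i$. By (\ref{eq:between}), this entry is in $[0,1]$ for the $m$ upper quotas that count agent $i$, is in $[-1,0]$ for the $m$ lower quotas that count her, and is zero otherwise. So Lemma~\ref{lem:round} applies with $q=m$.

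Term $j$ of $\Theta^{s'}(\pv,\pv\circ\tv)$ equals $b_j^{s'}+(A(\tv)\pv)_j/u_j$ for $j\neq0$, and term $0$ equals zero. Consequently, for all $s,s'\ge0$,
\begin{equation}\label{eq:theta}
A(\tv)(\xv-\pv)\le s\mathbf 1\quad\Longrightarrow\quad\Theta^{s'+s}(\xv,\xv\circ\tv)\le\Theta^{s'}(\pv,\pv\circ\tv).
\end{equation}

\begin{lemma}[Rounding with a Guarantee for Every Draw]\label{lem:every}
Let $s=\sigma(m+1)$. Given rational $\pv\in[0,1]^n$ and $\tau$, one can sample a panel $\xv$ in expected polynomial time so that $\E[\xv]=\pv$ and, on every draw, $R^{2s}(\xv)\le\phi_\tau(\pv)$.
\end{lemma}
\begin{proof}
Compute a minimizer $\tv\in[-1,1]^n$ of $\Phi^s_\tau(\pv,\cdot)$, in which the quotas are already widened by $s$. Take $t_i=0$ whenever $p_i=0$. Put $c_i=e_i^\tau(t_i)-e_i^\tau(0)$, which is nonnegative by (\ref{eq:epos}), and let $\kappa=\max_ic_i$. We claim that
\begin{equation}\label{eq:gain}
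\Phi^s_\tau(\pv,\tv)+s\kappa\le\phi_\tau(\pv).
\end{equation}

For a probability vector $\lambda$ on $J$ and $\zv\in[-1,1]^n$, define
\begin{align*}
g_i(z,\lambda)&=\sum_j\lambda_j\res(a_{ij},z)+e_i^\tau(z),\\
\Gamma^s(\zv,\lambda)&=\sum_j\lambda_jb_j^s+\sum_i\big[p_i\,g_i(z_i,\lambda)+(1-p_i)\,e_i^\tau(0)\big].
\end{align*}
Then $\Phi^s_\tau(\pv,\zv)=\max_\lambda\Gamma^s(\zv,\lambda)$, and likewise with $0$ in place of $s$. Because $\sum_j\lambda_j=1$, the terms $z^-$ cancel in $g_i$. So $\Gamma^s$ is convex in $\zv$ and affine in $\lambda$. The minimax theorem gives a $\lambda$ with
\[
\min_{\zv}\Gamma^s(\zv,\lambda)=\Phi^s_\tau(\pv,\tv)\ge\Gamma^s(\tv,\lambda).
\]
In particular, $\tv$ minimizes $\Gamma^s(\cdot,\lambda)$. Let $\Lambda=\sum_{j\ne0}\lambda_j/u_j$. Since $\Gamma^0(\cdot,\lambda)=\Gamma^s(\cdot,\lambda)+s\Lambda$,
\[
\phi_\tau(\pv)\ge\min_{\zv}\Gamma^0(\zv,\lambda)=\Phi^s_\tau(\pv,\tv)+s\Lambda .
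\]
The function $\Gamma^s(\cdot,\lambda)$ is separable, so $g_i(t_i,\lambda)\le g_i(0,\lambda)$ for all $i$; when $p_i=0$ this holds because $t_i=0$. Rearranging and using (\ref{eq:between}),
\[
c_i\le\sum_j\lambda_j\big[\res(a_{ij},0)-\res(a_{ij},t_i)\big]\le\sum_j\lambda_j|a_{ij}|\le\Lambda .
\]
Hence $\kappa\le\Lambda$, which proves (\ref{eq:gain}).

Append the row $(c_i/\kappa)_{i\in N}$ to $A(\tv)$, omitting it if $\kappa=0$, and apply Lemma~\ref{lem:round} with $q=m+1$. Every draw satisfies $A(\tv)(\xv-\pv)\le s\mathbf 1$ and $\sum_ic_i(x_i-p_i)\le s\kappa$. By Lemma~\ref{lem:grid}(a), then (\ref{eq:theta}) with $s'=s$, and finally (\ref{eq:gain}),
\[
R^{2s}(\xv)\le\Phi^{2s}_\tau(\xv,\tv)\le\Phi^s_\tau(\pv,\tv)+\sum_ic_i(x_i-p_i)\le\phi_\tau(\pv).\qedhere
\]
\end{proof}

\textbf{Our selection algorithm.} The algorithm \textsc{Price-and-Round} takes $\inst,\hatd,\gamma,\alpha,\beta$ and an objective $\star$.
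\begin{itemize}
\item If $\star=\obl$, it computes a minimizer $(\pv,\yv,\tau)$ of (\ref{eq:lp}) and sets $t_i=y_i/p_i$, with $t_i=0$ if $p_i=0$. It then rounds $\pv$ by Lemma~\ref{lem:round} with the matrix $A(\tv)$.
\item If $\star\in\{\avg,\wst\}$, it runs Algorithm~\ref{alg:mix}, draws $\tau$ with probability $w_\tau$, and rounds $\bar\pv^\tau$ by Lemma~\ref{lem:every}.
\end{itemize}

\begin{theorem}[Main Theorem: Panel Size, Representation and Equality]\label{thm:main}
For all inputs and each $\star\in\{\obl,\avg,\wst\}$, \textsc{Price-and-Round} runs in expected polynomial time. The lottery $\mu$ that it samples is $(\alpha,\beta)$-equal and satisfies
\[
V^s_\star(\mu)\le\OPT_\star,\qquad\text{and hence}\qquad V_\star(\mu)\le\OPT_\star+\frac{s}{u_{\min}} .
\]
Here $s=\sigma(m)$ for $\star=\obl$, and $s=2\sigma(m+1)+1$ otherwise, so that $s=O(\sqrt m)$ in all cases. For $\star=\obl$, both bounds hold with $\OPT_{\fr}$ in place of $\OPT_{\obl}$.
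\end{theorem}
\begin{proof}
The running time follows from Theorems~\ref{thm:frac} and~\ref{thm:mix} and the two rounding lemmas. Rounding is unbiased, so the selection probabilities are $\pv$ or $\sum_\tau w_\tau\bar\pv^\tau$, and both lie in $[\alpha,\beta]^n$. The second bound follows from the first by (\ref{eq:slack}). We prove the first.

\textit{Oblivious adversary.} We have $\yv=\pv\circ\tv$, because $|\yv|\le\pv$. Fix $\delta\in\Delta$ with marginals $\dv$. Apply Lemma~\ref{lem:prices}(a) to the panel $\xv$ with prices $\xv\circ\tv$, and then (\ref{eq:theta}) with $s'=0$. On every draw,
\[
\loss^s(\xv,\delta)\le\Theta(\pv,\yv)+\sum_ix_i\pay(t_i,d_i).
\]
The right side is affine in $\xv$, and $\E[\xv]=\pv$. Therefore
\[
\E\,\loss^s(\xv,\delta)\le\Theta(\pv,\yv)+\sum_i\pay(y_i,d_i)\le\Theta(\pv,\yv)+\sum_ie_i^\tau(y_i)=\OPT_{\fr}\le\OPT_{\obl}.
\]

\textit{Adaptive adversary.} By (\ref{eq:slack}) and Lemma~\ref{lem:every}, every panel drawn with multiplier $\tau$ satisfies
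\[
R^s(\xv)\le(1-1/n)\,R^{s-1}(\xv)\le(1-1/n)\,\phi_\tau(\bar\pv^\tau).
\]
Take the average or the maximum over $\tau$ and apply Theorem~\ref{thm:mix}. Since $\epsilon=1/(2n)$, we have $(1-1/n)(1+\epsilon)^2\le1$, and the claim follows.
\end{proof}

For $[\alpha,\beta]=[0,1]$ and $\star=\wst$, every output panel $K$ thus satisfies $R^s(K)\le\min_{K'\subseteq N}R(K')$. This is our solution to (\ref{eq:direct}). Appendix~\ref{app:round} explains how to prescribe the initial panel size as well.

\section{Lower Bounds and Comparison of Algorithms}\label{sec:lower}

\subsection{Fundamental Limits}

\begin{theorem}[Optimality of the Error]\label{thm:hard}
There are constants $c>0$ and $m_0$ with the following property. Fix integers $U\ge m\ge m_0$, any $\gamma$, any $\alpha\le\frac12\le\beta$, and any objective $\star$. Consider the instances with $m$ features and $u_{\min}=U$.
\begin{enumerate}
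\item[(a)] If an expected polynomial-time algorithm always samples from a lottery $\mu$ with $V_\star(\mu)\le\OPT_\star+c\sqrt m/U$, then $\mathrm{NP}=\mathrm{RP}$.
\item[(b)] On some such instance, $\OPT_{\obl}\ge\OPT_{\fr}+2c\sqrt m/U$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
We take $\Theta(m)$ copies of a set-splitting instance and form groups from the rows of a Hadamard matrix. If a constant fraction of the sets must remain unsplit, then some group misses its quota by $\Omega(\sqrt m)$ seats. Appendix~\ref{app:hard} gives the full proof.
\end{proof}

By (\ref{eq:slack}), part (a) also rules out slack $c\sqrt m$. So both bounds in Theorem~\ref{thm:main} have the optimal order. Part (b) shows that the worst-case difference between $\OPT_{\obl}$ and $\OPT_{\fr}$ is $\Theta(\sqrt m/u_{\min})$ in this range of parameters.

\subsection{Comparison with \textsc{MinMax-Pipage}}\label{sec:compare}

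The following instances have only the size quota. On them, \textsc{Price-and-Round} has excess loss at most $1/k$ against the oblivious adversary and at most $5/k$ against the adaptive one. Both proofs are in Appendix~\ref{app:compare}.

\begin{proposition}[Cost of Pipage Rounding]\label{prop:pipage}
For every $k$ there is an input with $m=1$ and $\OPT_{\wst}=0$ on which the lottery $\mu$ of \textsc{MinMax-Pipage} has $V_{\obl}(\mu)=\Omega(1/\sqrt k)$, for any number of rounds $T$.
\end{proposition}

\begin{proposition}[Cost of the Fractional Relaxation]\label{prop:gap}
For every even $k$ and every $n\ge2k$ there is an input with $m=1$, $\OPT_{\fr}=k/n$ and $\OPT_{\wst}\le5/6$ that has the following property. Every lottery $\mu$ whose selection probabilities $\pv$ satisfy $R(\pv)\le\OPT_{\fr}+\eta$ has $V_{\avg}(\mu)\ge7/8-\eta/4$.
\end{proposition}

Thus every unbiased rounding of the fractional optimum has excess loss at least $1/24$ on these inputs, however large the panel is.

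\section{Future Work}

Our bounds are tight only up to constants, and for the small numbers of features used in practice the linear bound in $\sigma$ is the one that applies. We have not tested the algorithm on assembly data, and it would be useful to learn how much slack it needs there. A second question concerns adversaries who must also match the expected number of dropouts in each group. Our method for the adaptive adversary would then enumerate a vector of multipliers, and we do not know whether this can be avoided.

\begin{thebibliography}{99}\small
\bibitem[Agrawal et~al.(2010)]{agrawal} S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye. Correlation robust stochastic optimization. In \textit{SODA}, 2010.
\bibitem[Anand and Chen(2026)]{anandchen} E.~Anand and P.~Chen. The Koml\'os problem in matrix-multiplication time. arXiv:2610.20995, 2026.
\bibitem[Assos et~al.(2025)]{assos} A.~Assos, C.~Baharav, B.~Flanigan, and A.~Procaccia. Alternates, assemble! Selecting optimal alternates for citizens' assemblies. In \textit{EC}, 2025.
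\bibitem[Balas(1998)]{balas} E.~Balas. Disjunctive programming: Properties of the convex hull of feasible points. \textit{Discrete Applied Mathematics}, 89, 1998.
\bibitem[Beck and Fiala(1981)]{beckfiala} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \textit{Discrete Applied Mathematics}, 3, 1981.
\bibitem[Bertsimas et~al.(2004)]{bnt} D.~Bertsimas, K.~Natarajan, and C.-P.~Teo. Probabilistic combinatorial optimization: Moments, semidefinite programming, and asymptotic bounds. \textit{SIAM Journal on Optimization}, 15, 2004.
\bibitem[Bertsimas and Sim(2003)]{bertsimassim} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \textit{Mathematical Programming}, 98, 2003.
\bibitem[Charikar et~al.(2011)]{cnn} M.~Charikar, A.~Newman, and A.~Nikolov. Tight hardness results for minimizing discrepancy. In \textit{SODA}, 2011.
\bibitem[de~Azevedo and G\"olz(2026)]{azevedo} G.~de~Azevedo and P.~G\"olz. Maximally random sortition. arXiv:2604.02712, 2026.
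\bibitem[Doerr(2006)]{doerr} B.~Doerr. Generating randomized roundings with cardinality constraints and derandomizations. In \textit{STACS}, 2006.
\bibitem[Flanigan et~al.(2020)]{flanigan20} B.~Flanigan, P.~G\"olz, A.~Gupta, and A.~Procaccia. Neutralizing self-selection bias in sampling for sortition. In \textit{NeurIPS}, 2020.
\bibitem[Flanigan et~al.(2021)]{flanigan21} B.~Flanigan, P.~G\"olz, A.~Gupta, B.~Hennig, and A.~Procaccia. Fair algorithms for selecting citizens' assemblies. \textit{Nature}, 596, 2021.
\bibitem[Gambhir et~al.(2025)]{gfr} M.~P.~Gambhir, B.~Flanigan, and A.~Roth. Near-optimal dropout-robust sortition. arXiv:2511.16897, 2025.
\bibitem[Gandhi et~al.(2006)]{gandhi} R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \textit{Journal of the ACM}, 53, 2006.
\bibitem[Guo et~al.(2026a)]{gfla} S.~Guo, E.~X.~Fang, and J.~Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
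\bibitem[Guo et~al.(2026b)]{gflb} S.~Guo, E.~X.~Fang, and J.~Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.
\bibitem[Guruswami(2004)]{guruswami} V.~Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. \textit{Algorithmica}, 38, 2004.
\bibitem[Karp et~al.(1987)]{karp} R.~Karp, F.~T.~Leighton, R.~Rivest, C.~Thompson, U.~Vazirani, and V.~Vazirani. Global wire routing in two-dimensional arrays. \textit{Algorithmica}, 2, 1987.
\bibitem[Linhares and Swamy(2019)]{linhares} A.~Linhares and C.~Swamy. Approximation algorithms for distributionally robust stochastic optimization with black-box distributions. In \textit{STOC}, 2019.
\bibitem[Lov\'asz et~al.(1986)]{lsv} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \textit{European Journal of Combinatorics}, 7, 1986.
\bibitem[Meilijson and N\'adas(1979)]{meilijson} I.~Meilijson and A.~N\'adas. Convex majorization with an application to the length of critical paths. \textit{Journal of Applied Probability}, 16, 1979.
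\bibitem[Schrijver(1986)]{schrijver} A.~Schrijver. \textit{Theory of Linear and Integer Programming}. Wiley, 1986.
\end{thebibliography}

\appendix

\section{Supplemental Materials from Section~\ref{sec:opt}}

\subsection{Proof of Lemma~\ref{lem:prices}}\label{app:prices}

\textbf{Part (a).} For $z\in\{0,1\}$ and all real $a,y$,
\[
az\le(a-y)^++yz=\res(a,y)+\pay(y,1-z).
\]
Apply this with $a=a_{ij}p_i$, $y=y_i$ and $z=\I(i\notin D)$. Summing over $i$, adding $b_j^s$ and maximizing over $j$ gives
\[
h^s(\pv;D)\le\Theta^s(\pv,\yv)+\sum_i\pay\big(y_i,\I(i\in D)\big).
\]
Payments are affine in their second argument, so taking expectations proves the first inequality. The second follows by adding $\tau\sum_i(d_i-\tilde d_i)=0$.

\textbf{Part (b).} Fix $\dv\in\mathfrak D$. Maximizing $\loss(\pv,\delta)$ over distributions with $\Pr[i\notin D]=1-d_i$ for all $i$ is a feasible and bounded linear program. By duality, its value is $\min_{\yv\in\R^n}G(\yv,\dv)$, where
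\begin{align*}
G(\yv,\dv)&=\sum_iy_i(1-d_i)+\max_{D\subseteq N}\Big[h(\pv;D)-\sum_{i\notin D}y_i\Big]\\
&=\max_{j\in J}\Big[b_j+\sum_i\big((a_{ij}p_i-y_i)^++y_i(1-d_i)\big)\Big]
=\Theta(\pv,\yv)+\sum_i\pay(y_i,d_i).
\end{align*}
The second equality exchanges the maxima over $D$ and $j$.

We have $|a_{ij}p_i|\le p_i$. So, for every $j$, the function $y\mapsto(a_{ij}p_i-y)^++y(1-d_i)$ has slope $1-d_i\ge0$ on $[p_i,\infty)$ and slope $-d_i\le0$ on $(-\infty,-p_i]$. We may therefore restrict the minimum to $|\yv|\le\pv$. The function $G$ is continuous, convex in $\yv$ and affine in $\dv$, and both domains are now compact and convex. By the minimax theorem,
\[
R(\pv)=\max_{\dv\in\mathfrak D}\min_{|\yv|\le\pv}G(\yv,\dv)=\min_{|\yv|\le\pv}\Big[\Theta(\pv,\yv)+\max_{\dv\in\mathfrak D}\sum_i\pay(y_i,d_i)\Big].
\]
The inner maximum is a feasible and bounded linear program. Dualizing its equality constraint shows that it equals $\min_{\tau\in\R}\sum_ie_i^\tau(y_i)$.\qed

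\subsection{Proof of Lemma~\ref{lem:grid}}\label{app:grid}

For $\xv\in\{0,1\}^n$ we have $\Phi^s_\tau(\xv,\tv)=\Theta^s(\xv,\xv\circ\tv)+\sum_ie_i^\tau(x_it_i)$. Part (a) is therefore a case of Lemma~\ref{lem:prices}(a). As $\tv$ ranges over $[-1,1]^n$, the vector $\xv\circ\tv$ ranges over all $\yv$ with $|\yv|\le\xv$. So Lemma~\ref{lem:prices}(b) gives $R(\xv)=\min_\tau\phi_\tau(\xv)$.

This minimization is the linear program (\ref{eq:lp}) with $\pv$ fixed to $\xv$. Its encoding length is bounded by a polynomial in the input length, uniformly in $\xv$. A linear program with a finite optimum has an optimal solution and value of encoding length polynomial in its own \citep[Chapter 10]{schrijver}. Hence we can compute a polynomially bounded integer $B$ with the following property. For every $\xv$, each of $R(\xv)$ and some optimal multiplier $\tau^*$ is either zero or has absolute value in $[2^{-B},2^B]$. Let
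\[
\grid=\{0\}\cup\big\{\pm2^{l}(1+l'\epsilon):\ l\in\{-B,\dots,B\},\ l'\in\{0,\dots,2n\}\big\}.
\]
If $\xi=0$ or $|\xi|\in[2^{-B},2^B]$, then $(1+\eta)\xi\in\grid$ for some $\eta\in[0,\epsilon]$. Taking $\xi=R(\xv)$ proves (c).

For (b), let $\eta\ge0$. The definition of $e_i^\tau$ and (\ref{eq:epos}) give
\[
e_i^{(1+\eta)\tau}(y)\le e_i^\tau(y)+\eta\,e_i^\tau(0)\le(1+\eta)\,e_i^\tau(y).
\]
Since $\Theta$ is nonnegative and does not depend on $\tau$, it follows that $\phi_{(1+\eta)\tau}\le(1+\eta)\phi_\tau$. Now take $\xi=\tau^*$.\qed

\section{Supplemental Materials from Section~\ref{sec:guarantees}}\label{app:round}

The square-root bound in Lemma~\ref{lem:round} uses the following result. The linear bound does not depend on it.

\begin{theorem}[{\citealp[Theorem 1.1]{anandchen}}]\label{thm:komlos}
There is a randomized algorithm that, given a rational matrix $M$ whose columns have Euclidean norm at most $1$, returns a vector $\zv$ of signs $\pm1$ with $\|M\zv\|_\infty<99$. Its expected number of bit operations is polynomial in the input length.
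\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We give one procedure for each term in the definition of $\sigma(q)$.

\textbf{Error at most $q$.} Start at $\xv=\pv$. While the set $S$ of fractional coordinates is nonempty, define the \textit{room} of row $j$ to be
\[
\sum_{i\in S}\big[A_{ji}^+(1-x_i)+A_{ji}^-x_i\big].
\]
This is the largest increase in $(A\xv)_j$ obtainable by moving the coordinates in $S$ within $[0,1]$. Each column in $S$ contributes at most $q(1-x_i)+qx_i=q$ to the sum of the rooms. So fewer than $|S|$ rows have room greater than $q$. Choose a nonzero integer vector $\zv$, supported on $S$ and orthogonal to these rows. The line $\xv+\R\zv$ meets the cube in a segment. Move to one of its two endpoints, with the probabilities that preserve the mean.

Each step makes another coordinate integral, so there are at most $n$ steps, and $\E[\xv]=\pv$ at the end. A row keeps its initial value until its room is first at most $q$. Its final value therefore exceeds its initial value by at most $q$.

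Gaussian elimination on a submatrix of $A$ yields a vector $\zv$ of encoding length polynomial in that of $A$. A step multiplies a common denominator of $\xv$ by some $|z_i|$. All numbers thus keep polynomial length.

\textbf{Error at most $150\sqrt q$.} Choose a rational $\rho\in[\sqrt{2q},\,1.5\sqrt q\,]$. The columns of $A/\rho$ have norm at most $1$. Let $L=\lceil\log_2n\rceil$, and round each $p_i$ without bias to an adjacent multiple of $2^{-L}$. This changes each row by at most $1$.

For $l=L,\dots,1$, let $S$ be the set of coordinates that are odd multiples of $2^{-l}$. Apply Theorem~\ref{thm:komlos} to the columns of $A/\rho$ in $S$ to obtain signs $\zv$. Add $2^{-l}\zv$ or $-2^{-l}\zv$ to these coordinates, according to a fresh fair coin. The step is unbiased, stays in the cube, and leaves only multiples of $2^{-(l-1)}$. It changes each row by at most $99\rho\,2^{-l}$. The final vector is integral, and the total error is at most $1+99\rho\le150\sqrt q$.
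\end{proof}

\textbf{Remark (prescribed initial size).} Suppose every panel must have exactly $k^+$ members, where $\alpha n\le k^+\le\beta n$. Add the constraint $\|\pv\|_1=k^+$ to (\ref{eq:lp}), and the constraints $\|\pv^\tau\|_1=k^+w_\tau$ to Algorithm~\ref{alg:mix}. In the second procedure above, carry out the first rounding by applying Pipage rounding to the fractional parts of $2^L\pv$, which preserves their integer sum. Each later set $S$ then has even size. Pair its coordinates, sign the differences of paired columns divided by $2\rho$, and move the two coordinates of a pair in opposite directions. This preserves the sum and at most doubles the error. Theorem~\ref{thm:main} thus also holds among lotteries over panels of size $k^+$, with $\sigma(q)$ replaced by $\lceil300\sqrt q\,\rceil$.

\section{Supplemental Materials from Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

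Say that a set $X$ \textit{splits} a four-element set $C$ if $|X\cap C|=2$. We use the following result of \citet{guruswami}, in the bounded-occurrence form used by \citet{cnn}.

\begin{theorem}[Hardness of Set Splitting]\label{thm:split}
There are constants $q\in\mathbb N$ and $\zeta>0$ for which the following is NP-hard. Given a nonempty family of four-element sets, with each element in at most $q$ of them, distinguish between two cases. \textsc{Yes}: some $X$ splits every set. \textsc{No}: every $X$ fails to split at least a $\zeta$ fraction of the sets.
\end{theorem}

Let $m_0=8q+1$ and $c=\sqrt{\zeta/q}/48$. Let $r$ be the largest power of two with $8qr+1\le m$, so that $m/(16q)\le r\le U$. Let $H\in\{\pm1\}^{r\times r}$ be a Hadamard matrix whose first row is all ones. Given a family as in Theorem~\ref{thm:split}, greedily color its sets with $4q$ colors so that sets of the same color are disjoint.

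\textbf{Pool.} The pool contains $r$ copies of each element, and one further agent, a \textit{twin}, for each copy. It also contains a block $Z_C$ of $2U$ new agents for each set $C$, and one extra block of $2U$ agents. Write $C^l$ for the $l$-th copy of $C$.

\textbf{Features and quotas.} For each set $C$ and each row $g$ of $H$, define two groups
\[
G^{\pm}_{C,g}=Z_C\cup\bigcup_{l:\,H_{gl}=\pm1}C^l .
\]
Create one feature for each color, row and sign. Its groups are the corresponding $G^\pm_{C,g}$ for the sets $C$ of that color, which are disjoint, together with the rest of the pool. Including the size feature, this gives $8qr+1$ features. Repeat the size feature until there are $m$.

Every group has even size at least $2U$. Set both of its quotas to half its size; in particular, $k=n/2$. Then $u_{\min}=U$, because $G^-_{C,1}=Z_C$. The quota of each $G^\pm_{C,g}$ is at most $U+2r\le3U$. Finally, set $\hatd=\mathbf 0$. The constraint on the expected number of dropouts forces $D=\emptyset$, for every $\gamma$.

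\textbf{\textsc{Yes} instances.} Suppose $X$ splits every set. Let $K$ contain all copies of elements in $X$, the twins of all other copies, and half of each block. Then $K$ contains exactly half of the pool and half of each $G^\pm_{C,g}$, and hence half of every group. The same is true of $N\setminus K$. Choosing between these two panels with a fair coin is $(\alpha,\beta)$-equal, so $\OPT_\star=0$.

\textbf{\textsc{No} instances.} Let $K$ be any panel. In each of the $r$ copies of the family, it fails to split at least a $\zeta$ fraction of the sets. So there is a set $C$ for which the integer vector $\zv$ with $z_l=|K\cap C^l|-2$ has $\|\zv\|_2^2\ge\zeta r$. Since $\|H\zv\|_2^2=r\|\zv\|_2^2$, some row $g$ has $|(H\zv)_g|\ge\sqrt{\zeta r}$. The signed deviations of $K$ from the quotas of $G^+_{C,g}$ and $G^-_{C,g}$ are
\[
|K\cap Z_C|-U+\sum_{l:\,H_{gl}=\pm1}z_l .
\]
Their difference is $(H\zv)_g$, so one of them has absolute value at least $\sqrt{\zeta r}/2$. Therefore
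\[
h(K;\emptyset)\ge\frac{\sqrt{\zeta r}}{6U}\ge\frac{2c\sqrt m}{U}.
\]

\textbf{Conclusion.} The fractional panel $\frac12\mathbf 1$ has loss zero in both cases, so any \textsc{No} instance proves (b).

For (a), run the assumed algorithm, and accept if its panel has loss less than $2c\sqrt m/U$. This never happens on a \textsc{No} instance. On a \textsc{Yes} instance, the loss is nonnegative with mean at most $c\sqrt m/U$, so by Markov's inequality we accept with probability at least $1/2$. Stopping at four times the bound on the expected running time leaves an acceptance probability of at least $1/4$. Hence $\mathrm{NP}=\mathrm{RP}$.\qed

\subsection{Proofs for Section~\ref{sec:compare}}\label{app:compare}

\begin{proof}[Proof of Proposition~\ref{prop:pipage}]
Let $n=4k$, $\alpha=\beta=1/2$ and $\gamma=0$. Let $\hatd$ be the indicator of a set $D_0$ of $2k$ agents, so that $D=D_0$ surely. Selecting $k$ agents uniformly from $D_0$ and $k$ uniformly from its complement gives $\OPT_{\wst}=0$.

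The only feasible fractional panel is $\frac12\mathbf 1$. Pipage rounding turns it into a panel $K$ of size $2k$ whose distribution does not depend on $D_0$. Now choose $D_0$ uniformly at random. For each fixed $K$, the variable $|K\setminus D_0|$ takes any given value with probability at most $\binom{2k}{k}^2/\binom{4k}{2k}=O(1/\sqrt k)$. Its expected distance from $k$ is therefore $\Omega(\sqrt k)$. Averaging over $K$, we find a fixed $D_0$ for which the expected loss is $\Omega(1/\sqrt k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $[\alpha,\beta]=[0,1]$, $\gamma=1$ and $\tilde d_i=k/n$ for all $i$. Then $\Delta$ consists of all distributions with $\E|D|=k$.

\textit{Fractional panels.} The panel $(k/n)\mathbf 1$ has $h=|D|/n$, and so has loss $k/n$. Dropping everyone with probability $k/n$, and no one otherwise, shows that every $\pv$ has
\[
R(\pv)\ge\frac kn+\Big(1-\frac kn\Big)\Big|\frac{\|\pv\|_1}{k}-1\Big| .
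\]
Thus $\OPT_{\fr}=k/n$. Since $n\ge2k$, the condition $R(\pv)\le\OPT_{\fr}+\eta$ implies $\|\pv\|_1\le(1+2\eta)k$.

\textit{A good panel.} Let $|K|=3k/2$ and $Y=|K\cap D|/k$. Then $0\le Y\le3/2$ and $\E Y\le1$. On this range, $h(K;D)=|1/2-Y|\le1/2+Y/3$. Hence $R(K)\le5/6$.

\textit{Arbitrary panels.} Let $|K|=\xi k$. We claim that $R(K)\ge1-\xi/8$. If $\xi\le1$, the adversary drops a fixed set of $k$ agents containing $K$, and the loss is $1$. If $\xi>1$, it drops $K$ with probability $1/\xi$ and no one otherwise. The expected loss is then $\xi+2/\xi-2$. This is at least $1-\xi/8$, because $9\xi/8+2/\xi\ge3$ by the AM--GM inequality.

Averaging the claim over $K\sim\mu$ gives $V_{\avg}(\mu)\ge1-\|\pv\|_1/(8k)\ge7/8-\eta/4$.
\end{proof}

\end{document}
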